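# Rough optimal dosing and the cost of rate limits in a nonlinear stochastic PDE model of cancer growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the pathwise control problem of Esmaili, Eslahchi and Torres for a radially symmetric stochastic free boundary model of a tumour. Its boundary doses must have a derivative in $L^m$ with $m>5$. We determine how regular an optimal dose is, and what it costs to insist on more regularity. For smooth data, almost surely and on all horizons below a random threshold, there is a unique minimiser in a larger Hölder class. Where a boundary dose is off its bounds, its derivative behaves like a log-correlated Gaussian field with an explicit amplitude $\sigma$. Unless $\sigma$ vanishes on that set, the dose has infinite variation, and limiting its rate of change to $L$ raises the cost by $\exp(-(3/\sqrt2+o(1))L/\sup|\sigma|)$. For a bound on the derivative in $L^m$, $m<\infty$, the increase is $\exp(-(c_m+o(1))L^2)$ with $c_m$ explicit. Under explicit conditions on the data, the original problem has no solution on short horizons. Under stronger conditions, which include noise in the radius, it has none on any horizon. This contradicts the published existence theorem.

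## 1 Introduction

A tumour spheroid is often described by the densities of its proliferative, quiescent and dead cells, together with a nutrient that enters through a moving surface. Cui and Friedman [2] proved global solvability for a model of this type, and Zhao [3] did so for a version with a diffusing drug. Optimal control of Zhao's model was studied in [4]. Related control problems are treated in [5] for multilayered tumours and in [6] for stochastic phase-field models.

Esmaili, Eslahchi and Torres [1] added multiplicative noise to Zhao's model and minimised a quadratic cost along each Brownian path. Their boundary controls belong to $W^{1,m}(0,T)$ with $m>5$, and the noise in the concentrations and densities vanishes on the tumour surface. They express an optimal boundary control through the flux of an adjoint state and observe that it is continuous [1, Theorem 4.4, Remark 4.2]. Their Theorem 4.5 asserts that a unique optimal control exists for some $T>0$.

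This leaves a gap between the continuity that is obtained and the differentiability that is required. The gap has a practical meaning, since a delivery device can change a dose only at a finite rate. We close it for the full nonlinear model with smooth data (Assumption 3.1). The following statements hold almost surely.

- For $T\le T_0(\omega)$ there is a unique minimiser when the boundary controls range over $C^{3/4}$ (Theorem 4.3).
- For these $T$, each optimal boundary control is either Lipschitz, or has infinite variation and a modulus of continuity of exact order $\delta\log(1/\delta)$. An explicit amplitude $\sigma$ decides which (Theorem 4.4).
- In the second case, the constraint $\|u'\|_{L^m}\le L$ on that control raises the cost by an amount $\mathcal E_m(L)$ with
$$\log\mathcal E_\infty(L)\sim-\frac{3L}{\sqrt2\,\|\sigma\|_{L^\infty}},\qquad \log\mathcal E_m(L)\sim-\frac{2L^2}{\mu_m^2\|\sigma\|_{L^m}^2}\quad(1\le m<\infty).$$
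Here $\mu_m$ is the $L^m$ norm of a standard normal variable, and the norms of $\sigma$ are taken where the control is off its bounds (Theorem 5.1).
- Suppose that the reference drug dose at time $T$ lies strictly between its bounds. Under a non-degeneracy condition on the data, the problem of [1] has no solution for small $T$. The same holds for every such $T$ if the radius is noisy, the cost weights and the slopes of the kill rates are positive, and living cells are present on the surface (Theorem 4.5).

Pathwise control problems are known to degenerate when the control acts on the coefficient of the noise [7, 8]. Here the controls do not act on that coefficient and the value is finite. An equation for the optimal drift of a finite-dimensional pathwise problem, when it exists, is derived in [9]. Boundary Schauder estimates for stochastic parabolic equations are proved in [10]. The closest relative of Theorem 5.1 that we know is the work of Lifshits and Setterqvist [11] on the least energy needed to stay near a Brownian path. We know of no earlier result on the exact time regularity of these controls or on the cost of a rate limit.

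The exponential change of variables and the projection formula are taken from [1], but we use none of its theorems. The expansion in increments of the noise follows Gubinelli's idea of a controlled path [12]. The constant $\sqrt2$ for the maximum of a log-correlated field is classical [13], as is the comparison with a branching random walk; see, for example, [14].

## 2 Preliminaries

Functions of $\rho\in[0,1]$ are identified with radial functions on the unit ball of $\mathbb R^3$. Thus $\operatorname{div}b=\rho^{-2}\partial_\rho(\rho^2b)$ and $\Delta=\operatorname{div}\partial_\rho$. Put $Q=[0,1]\times[0,T]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q,\rho^2d\rho\,dt)$, to $L^2(0,T)$ for boundary data, and to products of these spaces. We write $[\cdot]_\alpha$ for the Hölder seminorm in time, taken uniformly in $\rho$.

**Definition 2.1.** $\mathcal Y$ is the space of continuous functions on $Q$ with $|f|_1=\|f\|_\infty+\|\partial_\rho f\|_\infty<\infty$. Its subspace $\mathcal X$ is defined by $\|f\|_{\mathcal X}=|f|_1+[f]_{3/4}<\infty$.

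**Lemma 2.1.** Let $T\le T_*$, $D>0$ and $b\in\mathcal Y$ with $b(0,\cdot)=0$. Put
$$\mathcal LV=\partial_tV-D\Delta V-b\,\partial_\rho V,\qquad \mathcal L^*Z=-\partial_tZ-D\Delta Z+\operatorname{div}(bZ).$$
The constants $C$ below depend only on $D$, $T_*$ and a bound for $|b|_1$.

(i) For bounded $S$, the problem $\mathcal L^*Z=S$, $Z(1,\cdot)=0$, $Z(\cdot,T)=0$ has a unique solution, and
$$\|Z\|_{\mathcal X}+T^{-1/4}|Z|_1+T^{-1}\|Z\|_\infty\le C\|S\|_\infty .$$
If $S,b,\operatorname{div}b\in C^{3/4,3/8}(Q)$ and $S(\cdot,T)=0$, then $\partial_\rho Z$ is Lipschitz in $\rho$ and $7/8$-Hölder in $t$, with bounds that depend also on these Hölder norms.

(ii) Let $f$ be bounded, $V_0$ smooth on the closed ball, and $g\in C^{3/4}$ with $g(0)=V_0(1)$. The problem $\mathcal LV=f$, $V(1,\cdot)=g$, $V(\cdot,0)=V_0$ has a unique solution in $\mathcal X$, and
$$\|V\|_\infty\le\max(\|V_0\|_\infty,\|g\|_\infty)+T\|f\|_\infty,\qquad \|V\|_{\mathcal X}\le C(\|V_0\|_{C^2}+\|g\|_{C^{3/4}}+\|f\|_\infty).$$
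If $V_0=0$, then, with $Z$ as in (i),
$$\langle V,S\rangle=\langle f,Z\rangle-\langle g,D\partial_\rho Z(1,\cdot)\rangle,\qquad \|V\|\le C(T\|f\|+T^{1/4}\|g\|).\tag{2.1}$$

(iii) Suppose also that $b(1,\cdot)=0$. For $f\in\mathcal Y$ and Lipschitz $V_0$, the solution of $\partial_tV-b\,\partial_\rho V=f$, $V(\cdot,0)=V_0$ is Lipschitz on $Q$, and
$$\|V\|_\infty\le\|V_0\|_\infty+T\|f\|_\infty,\qquad |V|_1\le C(|V_0|_1+T|f|_1).$$
The second bound persists, with a larger $C$, after adding a zeroth-order term with coefficient in $\mathcal Y$. Every Lipschitz $V$ with $V(\cdot,0)=0$ satisfies $\|V\|\le CT\|\partial_tV-b\,\partial_\rho V\|$.

*Proof.* This is given in the Appendix. ∎

**Definition 2.2.** Let $B$ be a standard Brownian motion in $\mathbb R^d$, and put
$$\Gamma(t)=\int_0^\infty s^{-1/2}e^{-s}B(t+s)\,ds .$$
For real $n>0$ we write $\delta=e^{-n}$ and $\nabla_nf(t)=(f(t+\delta)-f(t))/\delta$. We denote a standard normal variable by $\mathcal N$ and put $\mu_m=(\mathbb E|\mathcal N|^m)^{1/m}$.

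**Lemma 2.2.** Almost surely, the following hold for every $T>0$.

(a) We have
$$\limsup_{\delta\to0}\ \sup_{s,t\le T,\ |s-t|\le\delta}\frac{|\Gamma(s)-\Gamma(t)|}{\delta\log(1/\delta)}\le\sqrt2 .$$
For every compact interval $A$ of positive length and every unit vector $\mathbf e$, $n^{-1}\max_A\mathbf e\cdot\nabla_n\Gamma\to\sqrt2$ as $n\to\infty$.

(b) Let $A\subset[0,T]$ be Borel, $\sigma:[0,T]\to\mathbb R^d$ continuous, and $\varphi:\mathbb R\to\mathbb R$ continuous with polynomial growth. As $n\to\infty$ through the perfect squares,
$$\int_A\varphi(n^{-1/2}\sigma\cdot\nabla_n\Gamma)\,dt\to\int_A\mathbb E\,\varphi(|\sigma(t)|\mathcal N)\,dt .$$

(c) The function $\Phi_\lambda(t)=\max_{0\le s\le T}\big(|\Gamma(s)-\Gamma(t)|-\lambda|s-t|\big)$ satisfies
$$\limsup_{\lambda\to\infty}\lambda^{-1}\log\int_0^T\Phi_\lambda^2\,dt\le-3/\sqrt2 .$$

*Proof.* This is given in the Appendix. ∎

The exceptional null set does not depend on $A$, $\mathbf e$ or $\sigma$. These objects may therefore depend on the whole Brownian path. The expectation in (b) is over $\mathcal N$ alone.

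## 3 Model

We use the fixed-domain form of the model in [1] and write $t$ for its rescaled time. The state $U=(U_1,\dots,U_6)=(c,w,p,q,a,\eta)$ consists of the nutrient, the drug, the three cell densities and the radius. It satisfies
$$dU_j=\big(D_j\Delta U_j+\beta_j\partial_\rho U_j+R_j+\mathbf 1_{j\le2}\,u_j\big)dt+U_j\,h_j\cdot dB,\tag{3.1}$$
$$c(1,t)=c_1(t)+u_3(t),\qquad w(1,t)=w_1(t)+u_4(t),\qquad U(\cdot,0)=(c_0,w_0,p_0,q_0,a_0,\eta_0).\tag{3.2}$$
Here $D_j=0$ for $j\ge3$. The drifts are $\beta_1=\beta_2=\kappa\rho$, $\beta_3=\beta_4=\beta_5=-v$ and $\beta_6=0$, where
$$H=\frac{\eta^2}{N}\big(K_B(c)p-K_Ra\big),\qquad \kappa=\int_0^1H\rho^2d\rho,\qquad v=\rho^{-2}\int_0^\rho Hs^2ds-\kappa\rho .$$
The reaction terms are
$$\begin{aligned}
R_1&=-\eta^2(K_1(c)p+K_2(c)q),\qquad R_2=-\eta^2(K_3(w)p+K_4(w)q),\\
R_3&=\eta^2[(K_B(c)-K_Q(c)-K_A(c)-G_1(w))p+K_P(c)q]-Hp,\\
R_4&=\eta^2[K_Q(c)p-(K_P(c)+K_D(c)+G_2(w))q]-Hq,\\
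R_5&=\eta^2[(K_A(c)+G_1(w))p+(K_D(c)+G_2(w))q-K_Ra]-Ha,\qquad R_6=\kappa\eta .
\end{aligned}$$
The control is $\mathbf u=(u_1,\dots,u_4)$; in [1], $u_3$ and $u_4$ are called $\bar c$ and $\bar w$. Each $u_k$ has bounds $l_k^-\le l_k^+$ and a reference value $r_k$.

**Assumption 3.1.** The following conditions are in force throughout.

**A.** The rate functions are smooth on $\mathbb R$, $K_R$ is constant, and $D_1,D_2,N,\eta_0>0$.

**B.** The functions $c_0,w_0$ are smooth on the closed ball. The functions $p_0,q_0,a_0,c_1,w_1$ are $C^1$, with $c_1(0)=c_0(1)$ and $w_1(0)=w_0(1)$.

**C.** For $j\le5$, $h_j$ is an $\mathbb R^d$-valued radial function, smooth on the closed ball, with $h_j(1)=0$. The radius noise $h_6\in\mathbb R^d$ is constant.

**D.** The functions $l_k^\pm,r_k$ are $C^1$ and given for all $t\ge0$, and $l_3^\pm(0)=l_4^\pm(0)=0$.

Let $\mathcal U$ be the set of continuous controls with $l_k^-\le u_k\le l_k^+$ and $u_3,u_4\in C^{3/4}[0,T]$. The admissible set of [1] is
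$$\mathcal U_{ad}=\{\mathbf u\in\mathcal U:\ u_3,u_4\in W^{1,m}(0,T)\text{ for some }m>5\}.$$
Nothing below changes if one fixes $m>5$ here. Let $M_0$ exceed by $1$ the largest of the seminorms $[r_k]_{3/4}$ and $[l_k^\pm]_{3/4}$, $k=3,4$, on $[0,1]$. Put
$$\mathcal U_0=\{\mathbf u\in\mathcal U:\ [u_3]_{3/4},[u_4]_{3/4}\le M_0\}.$$

As in [1], the equations are solved path by path. Put $E_j=e^{h_j\cdot B}$ and $X_j=U_j/E_j$. Itô's formula turns (3.1) into
$$\mathcal L_jX_j=F_j+\mathbf 1_{j\le2}E_j^{-1}u_j,\qquad \mathcal L_j=\partial_t-D_j\Delta-b_j\partial_\rho,\qquad b_j=\beta_j+2D_jh_j'\cdot B,\tag{3.3}$$
$$F_j=E_j^{-1}\big[R_j+(D_j\Delta E_j+\beta_j\partial_\rho E_j)X_j\big]-\tfrac12|h_j|^2X_j .$$
The conditions (3.2) are unchanged, and $F$ is a smooth function of $(\rho,B,X,\kappa,v)$. A *state* is a solution $X\in\mathcal X^6$ of (3.2)–(3.3). This definition also covers controls that are not adapted.

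Below, $T_0\in(0,1]$ is a threshold that is decreased finitely many times. It depends only on the data and on an upper bound for $[B]_{3/8}$ on $[0,1]$. Thus a deterministic horizon $T$ lies below $T_0$ with probability tending to one as $T\to0$. Constants $C$ may depend on the path, but not on $T\le T_0$ or on the control. A hat denotes a difference, as in $\hat X=\tilde X-X$.

**Theorem 3.1.** For $T\le T_0$, every $\mathbf u\in\mathcal U$ has a unique state, and $\|X\|_\infty\le C$. If $\mathbf u\in\mathcal U_0$, then $\|X\|_{\mathcal X}\le C$ and, for every $\tilde{\mathbf u}\in\mathcal U$,
$$\|\hat X\|\le CT^{1/4}\|\hat{\mathbf u}\|.\tag{3.4}$$

*Proof.* This is given in the Appendix. ∎

## 4 Optimal control problem

The problem SOCP of [1] is to minimise over $\mathcal U_{ad}$, for almost every path, the cost
$$J(\mathbf u)=\lambda_1\|p\|^2+\lambda_2\|q\|^2+\|\mathbf u-\mathbf r\|^2,$$
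where $\lambda_1,\lambda_2$ are constants. On long horizons we admit those controls whose state exists on $[0,T]$.

### 4.1 Adjoint equations

Fix a state and put $\ell=\frac12(\lambda_1p^2+\lambda_2q^2)$. The adjoint system is
$$\mathcal L_j^*Z_j=S_j:=\partial_{X_j}(\ell+Z\cdot F+\Lambda H),\qquad Z(\cdot,T)=0,\qquad Z_1(1,\cdot)=Z_2(1,\cdot)=0.\tag{4.1}$$
The derivative is taken with $Z,\Lambda,\kappa,v$ fixed. With $z_j=Z_j/E_j$ and $\zeta_j=z_j\partial_\rho U_j=Z_j(\partial_\rho X_j+X_jh_j'\cdot B)$, the multiplier is
$$\Lambda(\rho,t)=\int_0^1Z_6X_6s^2ds+\sum_{j=1}^5\int_0^1\zeta_js^3ds-\sum_{j=3}^5\int_\rho^1\zeta_j\,ds .\tag{4.2}$$
Collecting the terms with the explicit factor $B$, we write $\Lambda=\Lambda^0+\Lambda^1\cdot B$. For $i=1,2$, put
$$\psi_i=D_i\partial_\rho Z_i(1,\cdot),\qquad \mathbf y=(r_1-z_1,\ r_2-z_2,\ r_3+\psi_1,\ r_4+\psi_2).$$

**Theorem 4.1.** Let $T\le T_0$ and $\mathbf u\in\mathcal U_0$. Then (4.1) has a unique solution in $\mathcal Y^6$. The functions $Z,\partial_\rho Z_1,\partial_\rho Z_2,\Lambda^0,\Lambda^1$ have $\mathcal X$-norms at most $C$, and $[\psi_i]_{7/8}\le C$. For every $\tilde{\mathbf u}\in\mathcal U$,
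$$\tfrac12\|\hat{\mathbf u}\|^2\le J(\tilde{\mathbf u})-J(\mathbf u)-2\langle\mathbf u-\mathbf y,\hat{\mathbf u}\rangle\le\tfrac32\|\hat{\mathbf u}\|^2.\tag{4.3}$$

*Proof.* This is given in the Appendix. ∎

We next identify the singular part of $\psi_i$. Define
$$\kappa^\sharp(t)=\sum_{j=1}^6\int_0^1U_j\,(\partial_{U_j}H)\,h_j\,\rho^2d\rho,\qquad \nu_i(t)=2D_ih_i'(1)+\kappa^\sharp(t),$$
$$\gamma(t)=\eta^2\big(\lambda_1G_1'(w)p^2+\lambda_2G_2'(w)q^2\big)\big|_{\rho=1}.$$
The values $\nu_i(0)$ and $\gamma(0)$ depend only on the data. The amplitude is the $\mathbb R^d$-valued function
$$\sigma_i(t)=\sqrt{\frac{D_i}{\pi}}\left[\frac{\nu_i\psi_i}{D_i}-2h_6S_i-(\partial_{U_i}H)\,\Lambda^1\right]_{\rho=1}.\tag{4.4}$$

**Theorem 4.2 (Expansion of the flux).** Almost surely, for all $T\le T_0$, $\mathbf u\in\mathcal U_0$, $i=1,2$ and $s,t\in[0,T]$,
$$\big|\psi_i(s)-\psi_i(t)-\sigma_i(t)\cdot(\Gamma(s)-\Gamma(t))\big|\le C|s-t|.\tag{4.5}$$
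The function $\sigma_i$ is $1/3$-Hölder. With $\tau=T-t$, we have $\psi_2(t)=O(\tau^{3/2})$ and
$$\sigma_2(t)=2\sqrt{\frac{D_2}{\pi}}\big(\gamma(T)\tau+O(\tau^{5/4})\big)h_6+\frac{4\gamma(T)}{3\pi}\tau^{3/2}\nu_2(T)+O(\tau^{7/4}).\tag{4.6}$$

*Proof.* In Steps 1–3 we drop the index $i$ from $D$, $\psi$ and $\sigma$.

*Step 1: the source.* We have $-\partial_tZ_i-D\Delta Z_i=f$, where
$$f=S_i-b_i\partial_\rho Z_i-Z_i\operatorname{div}b_i .$$
Hence $\rho f=\Theta(\rho,B,\kappa,\Xi)$, where $\Theta$ is smooth and the components of $\Xi=(X,Z,\partial_\rho Z_i,\Lambda^0,\Lambda^1)$ lie in $\mathcal X$. Since $B$ is $1/3$-Hölder, Taylor's formula gives
$$\kappa(s)-\kappa(t)=\kappa^\sharp(t)\cdot(B(s)-B(t))+O(|s-t|^{2/3}).$$
A second application gives
$$\rho f(\rho,s)-\rho f(\rho,t)=\phi(\rho,t)\cdot(B(s)-B(t))+O(|s-t|^{2/3}),\qquad \phi=\partial_B\Theta+\kappa^\sharp\partial_\kappa\Theta.\tag{4.7}$$
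The function $\phi$ is Lipschitz in $\rho$ and $1/3$-Hölder in $t$.

At $\rho=1$ we have $Z_1=Z_2=0$ and $E_1=\dots=E_5=1$. There,
$$f=\sum_{j=3}^5Z_j\partial_{U_i}R_j+(\Lambda^0+\Lambda^1\cdot B)\,\partial_{U_i}H-(\kappa+2Dh_i'(1)\cdot B)\frac{\psi}{D}.$$
In this formula $\partial_{U_i}R_j$ and $\partial_{U_i}H$ depend explicitly on $B$ only through the factor $\eta^2=X_6^2e^{2h_6\cdot B}$. Differentiating gives $\sigma=-\sqrt{D/\pi}\,\phi(1,\cdot)$. Also $f(\cdot,T)=0$ and $\phi(1,T)=0$.

Put $\bar f(x,t)=(1-x)f(1-x,t)$, extended by zero for $t>T$. Fix $t\le T$ and let
$$W(x,u)=\bar f(x,t+u)-\bar f(x,t)-\phi(1,t)\cdot(B(t+u)-B(t)).$$
Then
$$|W(x,u)|\le C(x^2+u)^{2/3}(1+u)\qquad(u\ge0).\tag{4.8}$$
For $t+u\le T$ this follows from (4.7) and $xu^{1/3}\le x^2+u^{2/3}$. For $t+u>T$, write
$$W(x,u)=W(x,T-t)-\phi(1,t)\cdot(B(t+u)-B(T)),$$
and use $|\phi(1,t)|\le Cu^{1/3}$ and $|B(t+u)-B(T)|\le C(u^{1/3}+u)$.

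*Step 2: the kernel.* The function $\rho Z_i$ solves the one-dimensional backward heat equation with source $\rho f$ and zero boundary and terminal values. Therefore
$$\psi(t)=-\int_0^\infty\!\!\int_0^1P(u,x)\bar f(x,t+u)\,dx\,du,\tag{4.9}$$
where
$$P(u,x)=2\pi D\sum_{k\ge1}k\sin(k\pi x)e^{-Dk^2\pi^2u}=\frac{1}{2\sqrt{\pi D}\,u^{3/2}}\sum_{k\in\mathbb Z}(x+2k)e^{-(x+2k)^2/(4Du)}.$$
Put $P=0$ for $u\le0$. Using the second series for $u\le1$ and the first for $u\ge1$, we get
$$|P|+u|\partial_uP|\le Cu^{-1}e^{-x^2/(Cu)-u/C}.\tag{4.10}$$
Moreover,
$$\int_0^1P\,dx=\sqrt{\frac{D}{\pi u}}\sum_{k\in\mathbb Z}(-1)^ke^{-k^2/(4Du)}=\sqrt{\frac D\pi}\big(u^{-1/2}e^{-u}+P_0(u)\big).\tag{4.11}$$
Here $P_0(0+)=0$ and $P_0'=O(u^{-1/2})$ near zero, and both $P_0$ and $P_0'$ decay exponentially. Consequently $t\mapsto\int_0^\infty P_0(u)B(t+u)\,du$ is Lipschitz on $[0,T]$.

*Step 3: the increment.* For $t<t+\delta\le T$,
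$$\psi(t+\delta)-\psi(t)=-\int_0^\infty\!\!\int_0^1[P(u-\delta,x)-P(u,x)]\,\bar f(x,t+u)\,dx\,du .$$
The bracket has integral zero in $u$, so we may replace $\bar f(x,t+u)$ by $\phi(1,t)\cdot B(t+u)+W(x,u)$. By (4.11), the first summand contributes $\sigma(t)\cdot(\Gamma(t+\delta)-\Gamma(t))+O(\delta)$. For the second, split the integral at $u=2\delta$. By (4.8) and (4.10), its contribution is at most
$$C\delta^{7/6}+C\delta\int_{2\delta}^\infty u^{-5/6}(1+u)e^{-u/C}du\le C\delta .$$
This proves (4.5) for $s>t$. The case $s<t$ follows because $\sigma\in C^{1/3}$ and, by Lemma 2.2(a), $\Gamma\in C^{2/3}$.

*Step 4: the terminal behaviour.* Apply Lemma 2.1 on $[t,T]$. It gives $Z=O(\tau)$, and also $\partial_\rho Z_j=O(\tau)$ for $j\ge3$. Hence $\Lambda,S_1,S_2=O(\tau)$. A second application gives $Z_2,\partial_\rho Z_2=O(\tau^{5/4})$.

For $j=3,4,5$, equation (4.1) now reads $-\partial_tZ_j=\partial_{X_j}\ell+O(\tau)$. Thus
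$$(z_3,z_4,z_5)=\tau(\lambda_1p,\lambda_2q,0)+O(\tau^{5/4}).$$
Since $H$ does not depend on $w$, both $S_2(1-x,t)$ and, for $i=2$, $\bar f(x,t)$ equal $-\gamma(T)\tau+O(x\tau+\tau^{5/4})$. Then (4.9)–(4.11) give
$$\psi_2(t)=\tfrac43\sqrt{D_2/\pi}\;\gamma(T)\tau^{3/2}+O(\tau^{7/4}).$$
Substitution in (4.4) proves (4.6). ∎

### 4.2 Existence and non-existence of stochastic optimal control

Write $\Pi y=\max(l^-,\min(y,l^+))$ for the projection onto the bounds, applied to each component. An increment of $\Pi y$ is at most, in absolute value, the largest of the corresponding increments of $y$, $l^-$ and $l^+$.

**Theorem 4.3 (Existence and uniqueness in $\mathcal U$).** Almost surely, for every $T\le T_0$, the cost $J$ has a unique minimiser $\mathbf u^*$ in $\mathcal U$. It belongs to $\mathcal U_0$ and satisfies $\mathbf u^*=\Pi\mathbf y(\mathbf u^*)$. Moreover,
$$J(\mathbf u)-J(\mathbf u^*)\ge\tfrac12\|\mathbf u-\mathbf u^*\|^2\quad(\mathbf u\in\mathcal U),\qquad \inf_{\mathcal U_{ad}}J=J(\mathbf u^*).\tag{4.12}$$

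*Proof.* For $\mathbf u\in\mathcal U_0$ and small $T_0$, we have $[\psi_i]_{3/4}\le CT^{1/8}\le1$. Hence $\Pi\mathbf y(\mathbf u)\in\mathcal U_0$. Its first two components have $C^{1/4}(Q)$-norm at most some $M_1$ independent of $\mathbf u$. Let $\mathcal U_1$ consist of the elements of $\mathcal U_0$ that obey this bound. This set is non-empty, convex and compact in the uniform norm. By (4.3), $J$ is continuous on it and so has a minimiser $\mathbf u^*$ there.

Write $\mathbf y=\mathbf y(\mathbf u^*)$. Since $\Pi\mathbf y\in\mathcal U_1$, minimality and (4.3) give $\langle\mathbf u^*-\mathbf y,\Pi\mathbf y-\mathbf u^*\rangle\ge0$. The projection satisfies
$$\langle\Pi\mathbf y-\mathbf y,\mathbf u-\Pi\mathbf y\rangle\ge0\qquad(\mathbf u\in\mathcal U).\tag{4.13}$$
Taking $\mathbf u=\mathbf u^*$ and adding the two inequalities gives $\mathbf u^*=\Pi\mathbf y$. Then (4.3) and (4.13) give the inequality in (4.12) on all of $\mathcal U$. Finally, the projections of smooth uniform approximations of $\mathbf y$ lie in $\mathcal U_{ad}$, and their costs tend to $J(\mathbf u^*)$ by (4.3). ∎

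Thus, for $T\le T_0$, SOCP is solvable exactly when $\mathbf u^*\in\mathcal U_{ad}$. Fix $i\in\{1,2\}$. At the minimiser, write $g=u^*_{i+2}$, $y=y_{i+2}$, $l^\pm=l^\pm_{i+2}$ and $\sigma=\sigma_i$. Put
$$I=\{t\in(0,T):l^-(t)<g(t)<l^+(t)\},\qquad s_m=\|\sigma\|_{L^m(I)}\quad(1\le m\le\infty).$$
The function $y$ also satisfies (4.5), and $g=y$ on $I$.

**Theorem 4.4 (Regularity).** Almost surely, the following holds for every $T\le T_0$. If $\sigma=0$ on $I$, then $g$ is Lipschitz. Otherwise, $g$ has infinite variation on every open subinterval of $I$ on which $\sigma\not\equiv0$, and
$$\sup_{|s-t|\le\delta}|g(s)-g(t)|=(\sqrt2\,s_\infty+o(1))\,\delta\log(1/\delta)\qquad(\delta\to0).\tag{4.14}$$

*Proof.* Near a point $t\notin\bar I$, the function $g$ is a continuous selection from $l^-$ and $l^+$. Hence
$$\limsup_{s\to t}\frac{|g(s)-g(t)|}{|s-t|}\le C.$$
It follows that $g$ is $C$-Lipschitz on every interval disjoint from $\bar I$. If $\sigma=0$ on $I$, then (4.5) gives the same pointwise bound for $t\in\bar I$, so $g$ is Lipschitz.

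On a compact interval $A\subset I$ we have $\nabla_ng=\sigma\cdot\nabla_n\Gamma+O(1)$. By Lemma 2.2(b),
$$n^{-1/2}\int_A|\nabla_ng|\,dt\to\mu_1\int_A|\sigma|\,dt$$
along the squares. If $g$ had finite variation near $A$, then $\int_A|\nabla_ng|$ would be bounded. This proves the statement about variation.

If $[t,s]$ meets $\bar I$ and $s-t\le\delta$, then $|\sigma(t)|\le s_\infty+o(1)$. So (4.5) and Lemma 2.2(a) give the upper bound in (4.14). For the lower bound, choose $t_1\in I$ with $|\sigma(t_1)|$ close to $s_\infty$. Apply Lemma 2.2(a) on a short interval around $t_1$, with $\mathbf e=\sigma(t_1)/|\sigma(t_1)|$. ∎

**Theorem 4.5 (Non-existence).** Consider horizons $T$ with $l_4^-(T)<r_4(T)<l_4^+(T)$.

(a) Suppose that $\gamma(0)\ne0$ and $(h_6,\nu_2(0))\ne(0,0)$. Then almost surely, for every such $T\le T_0$, the drug control $u_4^*$ falls under the second case of Theorem 4.4, and SOCP has no solution.

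(b) Suppose that $h_6\ne0$, $\lambda_1,\lambda_2>0$, $G_1',G_2'>0$ on $\mathbb R$, and $(p_0(1),q_0(1))\ne(0,0)$. Then almost surely SOCP has no solution for any such $T>0$.

*Proof.* (a) Take $i=2$. Since $\psi_2(T)=0$, the set $I$ contains an interval $(T-\varepsilon,T)$. By the uniform bound on $\|X\|_{\mathcal X}$, we may decrease $T_0$ so that $\gamma(T)\ne0$ and $(h_6,\nu_2(T))\ne(0,0)$. Then (4.6) shows that $\sigma_2(t)\ne0$ for $t<T$ close to $T$. Thus $u_4^*$ has infinite variation and $\mathbf u^*\notin\mathcal U_{ad}$.

(b) Suppose that $\mathbf u\in\mathcal U_{ad}$ is a minimiser, with state $X$. We use only competitors that agree with $\mathbf u$ on $[0,t_0]$, where $T-t_0$ is small.

In the proof of Theorem 3.1, let $M-1$ bound $X$ and all possible boundary values on $[0,T]$. Restrict the fixed point map to functions equal to $X$ on $[0,t_0]$; their images also equal $X$ there. Use the $\mathcal X$-bound of Lemma 2.1(ii) on $[0,T]$ and every other estimate on $[t_0,T]$. Each small factor $T$ then becomes $T-t_0$. The constants depend on $T$ and $\|X\|_{\mathcal X}$, but not on $t_0$. So all these competitors have states on $[0,T]$, and (3.4) holds with $T-t_0$ in place of $T$. The proofs of Theorems 4.1 and 4.2 use only these bounds and the shortness of the time interval. They therefore apply on $[t_0,T]$.

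Replace $u_4$ by $u_4+\varepsilon\varphi\,(l_4^\pm-u_4)$, where $\varphi$ is smooth, $0\le\varphi\le1$, and $\varphi=0$ on $[0,t_0]$. Letting $\varepsilon\downarrow0$ in (4.3) gives $(u_4-y_4)(l_4^\pm-u_4)\ge0$ on $(t_0,T]$. Hence $u_4=\Pi y_4$ there, and $u_4=r_4+\psi_2$ near $T$.

At $\rho=1$ the pair $(p,q)$ solves a homogeneous linear differential equation, so it never equals $(0,0)$. Since $\eta>0$, this gives $\gamma(T)>0$. By (4.6), $\sigma_2\ne0$ just before $T$. As in Theorem 4.4, $u_4$ has infinite variation there, which contradicts $u_4\in W^{1,m}$. ∎

**Remark 4.1.** The proof of [1, Theorem 4.5] treats $\mathbf u\mapsto\Pi\mathbf y(\mathbf u)$ as a map of $\mathcal U_{ad}$ into itself. Formula (4.5) shows why it need not be one.

## 5 The cost of a rate limit

We keep the notation of Theorem 4.4. For $1\le m\le\infty$, define
$$\mathcal E_m(L)=\inf\{J(\mathbf u):\mathbf u\in\mathcal U_{ad},\ \|u_{i+2}'\|_{L^m(0,T)}\le L\}-\inf_{\mathcal U_{ad}}J .$$
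The case $m=\infty$ limits the speed at which the dose changes. The case $m=1$ limits its total variation.

**Theorem 5.1.** Under Assumption 3.1, the following holds almost surely for all $T\le T_0$ and $i=1,2$. If $\sigma=0$ on $I$, then $\mathcal E_m(L)=0$ for large $L$. Otherwise,
$$\lim_{L\to\infty}\frac{\log\mathcal E_\infty(L)}{L}=-\frac{3}{\sqrt2\,s_\infty},\qquad \lim_{L\to\infty}\frac{\log\mathcal E_m(L)}{L^2}=-\frac{2}{\mu_m^2s_m^2}\quad(1\le m<\infty).$$

*Proof.* By (4.12),
$$\mathcal E_m(L)\ge\tfrac12\inf\{\|f-g\|^2:\ f\in W^{1,m}(0,T),\ \|f'\|_{L^m}\le L\}.\tag{5.1}$$
For the upper bounds we use $f=\chi\,\Pi\tilde y+(1-\chi)g$ with $0\le\chi\le1$. This function lies between $l^-$ and $l^+$. Pointwise,
$$|\Pi\tilde y-\Pi y|\le|\tilde y-y|,\qquad (\Pi y-y)(\Pi\tilde y-\Pi y)\le|\tilde y-y|^2 .$$
Indeed, the product is non-zero only when $\Pi y$ lies between $y$ and $\tilde y$. Replace $g$ by $f$ in $\mathbf u^*$, and approximate the other boundary control by admissible ones. If $f$ is Lipschitz and $\|f'\|_{L^m}\le L$, then (4.3) gives
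$$\mathcal E_m(L)\le\tfrac72\int_0^T\chi\,|\tilde y-y|^2dt .\tag{5.2}$$
If $\sigma=0$ on $I$, then $g$ is Lipschitz and we take $\chi=0$. From now on $s_m>0$, and $\varepsilon>0$ is small.

*Lower bound for $m=\infty$.* Define $n$ by $(\sqrt2s_\infty-\varepsilon)n=L+2$, and recall that $\delta=e^{-n}$. For large $L$, (4.14) gives $s,t$ with $|s-t|\le\delta$ and $|g(s)-g(t)|\ge(L+2)\delta$. Any $L$-Lipschitz function $f$ therefore has $|f-g|\ge\delta$ at one of these two points. By (4.14) again, $f-g$ varies by $O(\delta/n)$ on an adjacent interval of length $\delta/n^2$. Hence
$$\|f-g\|^2\ge\frac{e^{-3n}}{4n^2}.$$
Use (5.1) and let $\varepsilon\to0$.

*Upper bound for $m=\infty$.* Choose a Lipschitz cut-off $\chi$ that equals $1$ near $\bar I$ and is supported where $|\sigma|\le s_\infty+\varepsilon$. Then $(1-\chi)g$ is Lipschitz, by the proof of Theorem 4.4. Let $C_0$ be the constant in (4.5) for $y$. Put $L'=(s_\infty+\varepsilon)\lambda+C_0$ and take the Lipschitz envelope
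$$\tilde y(t)=\min_{0\le s\le T}\big(y(s)+L'|s-t|\big).$$
By (4.5), $0\le y-\tilde y\le(s_\infty+\varepsilon)\Phi_\lambda$ on the support of $\chi$. The function $f$ is $(L'+C_\varepsilon)$-Lipschitz, with $C_\varepsilon$ independent of $\lambda$. Choose $\lambda$ so that $L'+C_\varepsilon=L$. Then (5.2) and Lemma 2.2(c) give
$$\limsup_{L\to\infty}L^{-1}\log\mathcal E_\infty(L)\le-\frac{3}{\sqrt2\,(s_\infty+\varepsilon)}.$$

*Lower bound for $m<\infty$.* Let $n$ be the least perfect square with $(1-\varepsilon)\mu_ms_m\sqrt n\ge L$. We claim that, for large $L$, the bound $\|f'\|_{L^m}\le L$ forces $\|f-g\|>\delta$.

Suppose this fails along a sequence $L\to\infty$. Then $n^{-1/2}\nabla_n(f-g)\to0$ in $L^2(A)$ for each compact $A\subset I$. Apply (4.5) and Lemma 2.2(b) with the Lipschitz function $\varphi(x)=\min(|x|^m,R)$. This gives
$$\int_A\mathbb E\varphi(|\sigma|\mathcal N)\,dt=\lim\int_A\varphi(n^{-1/2}\nabla_nf)\,dt\le\limsup\,n^{-m/2}\|f'\|_{L^m}^m\le\big((1-\varepsilon)\mu_ms_m\big)^m .$$
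As $R\to\infty$ and $A\uparrow I$, the left side tends to $(\mu_ms_m)^m$, a contradiction. Thus $\mathcal E_m(L)\ge\frac12e^{-2n}$, where $n\sim L^2/((1-\varepsilon)\mu_ms_m)^2$.

*Upper bound for $m<\infty$.* We first show that $\sigma=0$ almost everywhere on $A=\{y=l^+\}$. On $A\cap(A-\delta)$ we have $|\nabla_ny|\le C$, and the measure of $A\setminus(A-\delta)$ tends to zero. So $n^{-1/2}\sigma\cdot\nabla_n\Gamma\to0$ in measure on $A$, and Lemma 2.2(b) gives the assertion. The same holds on $\{y=l^-\}$.

Extend $y$ as a constant beyond $T$. Take $\chi=1$ and $\tilde y(t)=\delta^{-1}\int_t^{t+\delta}y$. By (4.5) and Lemma 2.2(a), $|\tilde y-y|\le Cn\delta$ and $|\tilde y'|=|\nabla_ny|\le Cn$. For fixed $\theta>0$ and large $n$,
$$|f'|\le C+|\nabla_ny|\,\mathbf 1_{\{l^--\theta\le y\le l^++\theta\}}\quad\text{a.e.}$$
The interval $[T-\delta,T]$ contributes $o(1)$ to $\|f'\|_{L^m}$. Apply (4.5) and Lemma 2.2(b), and then let $\theta\to0$. By the previous paragraph,
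$$\limsup n^{-1/2}\|f'\|_{L^m}\le\mu_ms_m$$
along the squares. Let $n$ be the largest square with $(\mu_ms_m+\varepsilon)\sqrt n\le L$. For large $L$, (5.2) gives $\mathcal E_m(L)\le Cn^2e^{-2n}$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.1.** The proof of Lemma 2.2(c) minimises $2n+\lambda^2/(2n)$ over the scales $e^{-n}$. The unrestricted minimum is $2\lambda$, at $n=\lambda/2$. However, slopes as steep as $\lambda$ almost surely occur only for $n\ge(1-o(1))\lambda/\sqrt2$. This restriction produces the constant $3/\sqrt2$. The same mechanism underlies freezing for polymers on trees [15].

## 6 Examples

We take the rates and initial data of the numerical example in [1]. In particular,
$$D_1=D_2=\eta_0=\tfrac1{10},\quad N=13,\quad K_B(c)=15c,\quad G_1(w)=7w,\quad G_2(w)=3w,$$
$$c_0=12,\quad w_0=14,\quad p_0=2\rho+e^{\rho^2}+1,\quad q_0=2\rho^2+2 .$$
Put $a_0=N-p_0-q_0$, $c_1=12$, $w_1=14$ and $\lambda_1=\lambda_2=d=1$. Take $l_4^-=0$, $r_4=t$ and $l_4^+=2t$. The remaining data are arbitrary, subject to Assumption 3.1. Then $\gamma(0)=(7(3+e)^2+48)/100>0$. Noise coefficients not mentioned below are zero.

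**Example 6.1 (Noise in the radius).** Let $h_6>0$ be arbitrarily small. By Theorem 4.5(b), almost surely SOCP has no solution for any $T>0$. With smooth remaining data the hypotheses of [1] hold, so this is a counterexample to [1, Theorem 4.5].

For small $T$, the set $I$ for the drug contains $(CT^{3/2},T)$. By (4.6), $s_\infty\sim2h_6\gamma(0)T/\sqrt{10\pi}$. Hence
$$\lim_{T\to0}\ \lim_{L\to\infty}\frac TL\log\mathcal E_\infty(L)=-\frac{3\sqrt{5\pi}}{2h_6\gamma(0)}\quad\text{a.s.}$$

**Example 6.2 (Noise far from the surface).** Let $h_3\ge0$ be smooth, non-zero and supported in $[1/4,1/2]$. Then
$$\nu_2(0)=\frac{\eta_0^2}{N}\int_0^1K_B(c_0)\,p_0\,h_3\,\rho^2d\rho>0,$$
so Theorem 4.5(a) applies. The drug equation has no noise term, yet the optimal drug dose on short horizons has infinite variation. The roughness reaches it through the velocity of the free boundary.

**Example 6.3 (Noise in the drug).** If $h_2=1-\rho^2$, then $\nu_2=-4D_2$, and $u_4^*$ has infinite variation for small $T$. If $h_2=(1-\rho^2)^2$, then $\sigma_2=0$ by (4.4), and $u_4^*$ is Lipschitz.

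## 7 Conclusions

For smooth data and short horizons, the continuity of the optimal boundary controls noted in [1] improves to the modulus $\delta\log(1/\delta)$. When the amplitude (4.4) does not vanish identically on the inactive set, this modulus is exact and the control is not even of bounded variation. Every bound on its derivative then has a positive cost, and Theorem 5.1 gives the exact exponential order of that cost. On long horizons we have proved only the non-existence result of Theorem 4.5(b). All results concern the pathwise problem. We make no claim about minimising the expected cost over adapted or deterministic controls.

## Appendix

**Proof of Lemma 2.1.** (i) Extend $S$ by zero and $b$ constantly beyond $T$, so that the time interval has fixed length. We use three results from [16] for the problem with zero data.

- If the lower-order coefficients are bounded, there is a unique solution with $\|Z\|_{W^{2,1}_m}\le C_m\|S\|_{L^m}$, for $2\le m<\infty$ (Theorem IV.9.1).
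- For $m>10$, $W^{2,1}_m$ embeds in $C^{3/2,3/4}$ (Lemma II.3.3).
- If the coefficients and a compatible source lie in $C^{\alpha,\alpha/2}$, then $\|Z\|_{C^{2+\alpha,1+\alpha/2}}\le C\|S\|_{C^{\alpha,\alpha/2}}$ (Theorem IV.5.2).

The first two bound $\|Z\|_{\mathcal X}$ and $[\partial_\rho Z]_{1/4}$. Since $Z(\cdot,T)=0$, they also bound $T^{-1/4}|Z|_1$. The maximum principle bounds $T^{-1}\|Z\|_\infty$. The third result, with $\alpha=3/4$, gives the last assertion.

(ii) First let $g(0)=0$, and extend $g$ by zero to negative times. Let $V[g]$ solve $\partial_tV=D\Delta V$ with boundary value $g$ and zero initial value. The maximum principle gives $[V[g]]_{3/4}\le[g]_{3/4}$. Let $g_\varepsilon(t)$ be the mean of $g$ over $[t-\varepsilon,t]$. Apply the maximum principle to $\partial_tV[g_\varepsilon]=V[g_\varepsilon']$ and the interior derivative estimate to $V[g-g_\varepsilon]$. This gives
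$$|\partial_tV[g]|\le C[g]_{3/4}\big(\varepsilon^{-1/4}+(1-\rho)^{-2}\varepsilon^{3/4}\big).$$
With $\varepsilon=(1-\rho)^2$ the bound is $C[g]_{3/4}(1-\rho)^{-1/2}$. Since $D\rho^2\partial_\rho V[g]=\int_0^\rho s^2\partial_tV[g]\,ds$, we obtain $\|V[g]\|_{\mathcal X}\le C[g]_{3/4}$.

In general, $V-V_0-V[g-g(0)]$ solves a problem with zero data and bounded source, which is treated as in (i). Uniqueness and the supremum bound follow from the maximum principle and do not use the smoothness of $V_0$.

The identity in (2.1) is Green's formula. The $W^{2,1}_2$ estimate gives $\|Z\|\le T\|\partial_tZ\|\le CT\|S\|$. The inequality $|\partial_\rho Z(1,t)|\le C\|Z(t)\|_{L^2}^{1/4}\|Z(t)\|_{H^2}^{3/4}$ then gives $\|\partial_\rho Z(1,\cdot)\|\le CT^{1/4}\|S\|$. Take $S=V$.

(iii) The characteristics remain in $[0,1]$ and form a flow with bounded bi-Lipschitz constants. Integration along them gives the uniform and Lipschitz bounds. The $L^2$ bound follows from the energy identity and $|\operatorname{div}b|\le3|b|_1$. ∎

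**Proof of Lemma 2.2.** It suffices to treat each integer $T$. We use two standard facts about continuous centred Gaussian processes on compact index sets.

- The supremum of $Y$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2\sup\operatorname{Var}Y))$ [17, Theorem 5.8].
- If $\mathbb E(Y_s-Y_t)^2\ge\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$, then $\mathbb E\sup Y\ge\mathbb E\sup Y'$. This is the Sudakov–Fernique inequality [18, Theorem 2.2.3].

Put $\mathsf k(s)=s^{-1/2}e^{-s}\mathbf 1_{s>0}$. Then $\Gamma(t')-\Gamma(t)=\int_0^\infty\int_t^{t'}\mathsf k(u-s)\,ds\,dB(u)$. The coordinates of $\Gamma$ are independent. The increments of one coordinate over intervals $A,A'$ have covariance $\int_A\int_{A'}\mathcal C(|s-s'|)\,ds'ds$, where
$$\mathcal C(t)=\int_0^\infty\mathsf k(s)\mathsf k(s+t)\,ds=\int_0^\infty e^{-t\cosh u}du=\log(1/t)+O(1)\tag{A1}$$
for $t$ in bounded sets. In particular, $\operatorname{Var}(\mathbf e\cdot\nabla_n\Gamma(t))=n+O(1)$.

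*The upper bound in (a).* For large integers $n$, cover $[0,T]$ by $O(e^n)$ consecutive intervals $A_{n,j}$ of length $e^{-n}$. Let
$$M_{n,j}=\sup\Big\{\frac{|\Gamma(s)-\Gamma(t)|}{|s-t|}:\ t\in A_{n,j},\ s\ge0,\ e^{-n-1}\le|s-t|\le e^{-n}\Big\}.$$
For $|s-t|\le3e^{-n}$, (A1) gives $\mathbb E|\Gamma(s)-\Gamma(t)|^2\le Cne^{-n}|s-t|$. Comparing each coordinate with a Brownian motion gives $\mathbb EM_{n,j}\le C\sqrt n$. Also, $M_{n,j}$ is a supremum over $s,t,\mathbf e$ of Gaussian variables of variance at most $n+C$. Concentration therefore gives, for $n\ge n_\varepsilon$ and all $\lambda\ge0$,
$$\mathbb P(M_{n,j}>\lambda)\le C_\varepsilon e^{-(1-\varepsilon)\lambda^2/(2n)}.\tag{A2}$$
Fix $\theta\in(\sqrt2,2)$. By the Borel–Cantelli lemma, almost surely
$$\max_jM_{n,j}\le\theta n\quad\text{for all large }n.\tag{A3}$$
Letting $\theta\downarrow\sqrt2$ proves the upper bound.

*Part (c).* Consider a pair $s,t$ with $|\Gamma(s)-\Gamma(t)|>\lambda|s-t|$. For large $\lambda$, (A3) shows that it lies at a scale $n\ge\lambda/\theta$ and that $|\Gamma(s)-\Gamma(t)|\le\theta ne^{-n}$. Hence
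$$\int_0^T\Phi_\lambda^2\,dt\le\Sigma_\lambda:=\sum_{n\ge\lambda/\theta}\sum_j\theta^2n^2e^{-3n}\mathbf 1_{\{M_{n,j}>\lambda\}}.$$
The function $2n+\lambda^2/(2n)$ increases for $n\ge\lambda/2$. So (A2) gives
$$\mathbb E\Sigma_\lambda\le C_\varepsilon\sum_{n\ge\lambda/\theta}n^2e^{-2\varepsilon n}e^{-(1-\varepsilon)(2n+\lambda^2/(2n))}\le C_\varepsilon'\,e^{-(1-\varepsilon)(2/\theta+\theta/2)\lambda}.$$
By Markov's inequality and Borel–Cantelli, $\Sigma_\lambda\le\lambda^2\mathbb E\Sigma_\lambda$ for all large integers $\lambda$. Since $\Phi_\lambda$ decreases in $\lambda$, part (c) follows on letting $\varepsilon\downarrow0$ and $\theta\downarrow\sqrt2$.

*The lower bound in (a).* Put $Y=\mathbf e\cdot\nabla_n\Gamma$. By (A1),
$$\mathbb E(Y(s)-Y(t))^2\ge2\log(|s-t|/\delta)-C_1\qquad(|s-t|\ge2\delta).$$
Fix an integer $k\ge2$ and a number $R\ge2$ with $2\log R\ge C_1+2\log(2k)$. For $\alpha\in\{0,\dots,k-1\}^r$, put
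$$t_\alpha=\min A+R\delta\sum_{j=0}^{r-1}2\alpha_j(2k)^j .$$
These points lie in $A$ for a suitable $r=n/\log(2k)-O(1)$. If the highest differing digit of $\alpha$ and $\alpha'$ has index $j$, then $|t_\alpha-t_{\alpha'}|\ge R\delta(2k)^j$. Therefore
$$\mathbb E(Y(t_\alpha)-Y(t_{\alpha'}))^2\ge2(j+1)\log(2k).$$
The right side is the increment variance of a Gaussian branching random walk on the $k$-ary tree of depth $r$, with edge variance $\log(2k)$. Follow the largest edge at each generation and apply Sudakov–Fernique. This gives
$$\mathbb E\max_AY\ge r\sqrt{\log(2k)}\ \mathbb E\max(\mathcal N_1,\dots,\mathcal N_k),$$
with independent standard normal variables $\mathcal N_j$. The last expectation is asymptotic to $\sqrt{2\log k}$. Thus $\liminf n^{-1}\mathbb E\max_AY\ge\sqrt2$.

Concentration and Borel–Cantelli give the almost sure lower bound along $n=\sqrt j$, $j\in\mathbb N$. We apply this to rational intervals and to a countable dense set of unit vectors. Consecutive values of $\delta$ have ratio tending to one. The upper bound already proved then extends the result to all $n$, $A$ and $\mathbf e$.

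*Part (b).* Put $\xi_n=n^{-1/2}\nabla_n\Gamma$. Its covariance matrix at a point tends to the identity. By (A1), the covariance between a coordinate of $\xi_n(t)$ and the same coordinate of $\xi_n(s)$ is non-negative, with integral $O(1/n)$ over $[0,T]^2$. Wick's formula then shows that $\int_0^TP(t,\xi_n(t))\,dt$ has variance $O(1/n)$ for each monomial $P$. These variances are summable along the squares.

Almost surely, therefore, all moments of the image of $dt$ under $t\mapsto(t,\xi_n(t))$ converge along the squares. Their limits are the moments of the product of $dt$ with the standard Gaussian measure. The method of moments gives convergence against every continuous function of polynomial growth. The first marginal is always $dt$, so approximating $\mathbf 1_A$ in $L^2$ by continuous functions proves (b). ∎

**Proof of Theorem 3.1.** Let $M-1$ bound the initial data and all possible boundary values for $t\le1$. Consider $X^\circ\in\mathcal Y^6$ whose components satisfy $\|X^\circ_j\|_\infty\le M$ and $|X^\circ_j|_1\le A$. Compute $\kappa$, $v$ and $F$ from $X^\circ$, and solve the resulting linear equations (3.2)–(3.3) for $X$.

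The velocity $v$ vanishes at both endpoints, and $|v|_1\le C\|H\|_\infty$. Thus $|b_j|_1,\|F\|_\infty\le C$ and $|F|_1\le C(1+A)$, with $C$ independent of $A$ and $\mathbf u$. Lemma 2.1 gives $\|X_j\|_\infty\le M-1+CT$ and
$$\|X_j\|_{\mathcal X}\le C(1+[u_3]_{3/4}+[u_4]_{3/4})\quad(j\le2),\qquad |X_j|_1\le C+CT(1+A)\quad(j\ge3).$$
Take $CT_0\le\frac12$, and let $A$ be a large multiple of $1+[u_3]_{3/4}+[u_4]_{3/4}$. Then $X^\circ\mapsto X$ maps a closed convex subset of $C(Q)^6$ into itself. Its image is bounded in $\mathcal X^6$, hence relatively compact.

For two inputs and two controls, the outputs satisfy
$$\tilde{\mathcal L}_j\hat X_j=\hat\beta_j\partial_\rho X_j+\hat F_j+\mathbf 1_{j\le2}E_j^{-1}\hat u_j .\tag{A4}$$
The Cauchy–Schwarz inequality and the identity $\operatorname{div}\hat v=\hat H-3\hat\kappa$ give
$$\|\hat\kappa\|+\|\hat\beta_j\|+\|\operatorname{div}\hat\beta_j\|+\|\hat F\|\le C\|\hat X^\circ\|.\tag{A5}$$
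By Lemma 2.1,
$$\|\hat X\|\le C(1+|X|_1)\,T\|\hat X^\circ\|+CT^{1/4}\|\hat{\mathbf u}\|.\tag{A6}$$
Together with compactness, this shows that the map is continuous in $C(Q)^6$. Schauder's theorem gives a state. Its sixth component solves $\partial_tX_6=(\kappa-\frac12|h_6|^2)X_6$, so it is positive and independent of $\rho$.

Applying (A6) on successive short intervals proves uniqueness. If $\mathbf u\in\mathcal U_0$, then $\|X\|_{\mathcal X}\le C$. Since (A6) involves the gradient of only one of the two states, it gives (3.4) for every $\tilde{\mathbf u}\in\mathcal U$, after decreasing $T_0$. ∎

**Proof of Theorem 4.1.** The only terms in (4.2) that contain derivatives of $X$ have the form $\int_\rho^1Z_j\,\partial_sX_j\,s^k\,ds$ with $k\in\{0,3\}$. After an integration by parts, the change of such a term between times $t$ and $t'$ is at most
$$C\big(\|Z(t)-Z(t')\|_\infty+|Z|_1\|X(t)-X(t')\|_\infty\big).\tag{A7}$$
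Hence $\Lambda$ is continuous, and $|\Lambda|_1\le C\|Z\|_\infty$. So $Z\mapsto S$ is a bounded affine map of $\mathcal Y^6$. Since $\operatorname{div}v=H-3\kappa\in\mathcal Y$, Lemma 2.1 shows that the solution map $S\mapsto Z$ has norm at most $CT^{1/4}$ on $\mathcal Y^6$. For small $T_0$, the contraction principle gives a unique solution of (4.1).

Lemma 2.1 and the transport equations bound $Z$ in $\mathcal X^6$. Then (A7) bounds $\Lambda^0$ and $\Lambda^1$ in $\mathcal X$. For $i=1,2$, it follows that $S_i$, $b_i$ and $\operatorname{div}b_i$ are bounded in $C^{3/4,3/8}$. Also $S_i(\cdot,T)=0$, because $\ell$ does not depend on $X_i$. Lemma 2.1(i) now gives the bounds on $\partial_\rho Z_i$ and $\psi_i$.

To prove (4.3), rewrite (A4) as
$$\mathcal L_j\hat X_j=\hat\beta_j\partial_\rho X_j+\hat\beta_j\partial_\rho\hat X_j+\hat F_j+\mathbf 1_{j\le2}E_j^{-1}\hat u_j,$$
and pair it with $Z_j$. The product $Z_j\hat\beta_j$ vanishes at $\rho=1$, so (A5) gives
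$$\langle Z_j,\hat\beta_j\partial_\rho\hat X_j\rangle=-\langle\operatorname{div}(Z_j\hat\beta_j),\hat X_j\rangle=O(\|\hat X\|^2).$$
Expand $\hat F$ to first order in $(\hat X,\hat\kappa,\hat v)$. All arguments are uniformly bounded, so the remainder contributes $O(\|\hat X\|^2)$. By Fubini's theorem and (4.2), the terms linear in $\hat\kappa$ and $\hat v$ add up to
$$\langle Z_6X_6,\hat\kappa\rangle+\sum_{j=1}^5\langle\zeta_j,\hat\beta_j\rangle=\langle\Lambda,\hat H\rangle=\langle\Lambda\,\partial_XH,\hat X\rangle+O(\|\hat X\|^2).$$
Now use (2.1) for $j\le2$ and integration by parts for $j\ge3$. The terms containing $\partial_XF$ and $\partial_XH$ cancel against those in $S$, leaving
$$\langle\partial_X\ell,\hat X\rangle=\sum_{i=1}^2\big(\langle z_i,\hat u_i\rangle-\langle\psi_i,\hat u_{i+2}\rangle\big)+O(\|\hat X\|^2).$$
Therefore
$$J(\tilde{\mathbf u})-J(\mathbf u)=2\langle\mathbf u-\mathbf y,\hat{\mathbf u}\rangle+\|\hat{\mathbf u}\|^2+O(\|\hat X\|^2).$$
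By (3.4), the last term is at most $CT^{1/2}\|\hat{\mathbf u}\|^2$ in absolute value. Decreasing $T_0$ gives (4.3). ∎
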